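# Size limits of dynamical perturbation theory for Hermitian ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical perturbation theory, proposed by Kenmoe, Smerlak and Zadorin, replaces the Rayleigh–Schrödinger (RS) series by the iteration of a quadratic map. We show how far its convergence theory can be improved for the nondegenerate ground state of a Hermitian problem. First, two explicit numbers determine, within a factor 25, the largest disk of couplings about zero on which the perturbed state is an attracting fixed point. Second, consider local spin Hamiltonians on $n$ sites with an energy gap per excited site and an extensive perturbation. Their stability domain about zero shrinks like $n^{-1/2}$, and after rescaling it tends to an explicit lens that does not depend on the model. Third, under a further condition met by translation-invariant models, the iterates diverge doubly exponentially at every coupling of modulus at least $Cn^{-1/2}$. The RS radius of standard models is known not to shrink. Two non-interacting copies of the original $2\times2$ example already lose stability inside the RS disk.

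## I. Introduction

Dynamical perturbation theory (D-PT) computes an eigenvector of $M=D+\lambda\Delta$, with $D$ diagonal, as the limit of a quadratic iteration [1]. Its authors proved convergence when $|\lambda|\,\|\theta\|\,\|\Delta\|<3-2\sqrt2$, where $\theta$ is the matrix of inverse gaps of $D$. In their examples the iteration usually converges faster than the RS series, and in a larger domain. They asked for sharper theoretical results. The subsequent papers [2,3] keep a sufficient condition of the same type.

Many-body physics, one of the motivations of [1], is a demanding test of this comparison. On $n$ sites $\|\Delta\|$ is typically of order $n$, so a norm criterion reaches only couplings of order $1/n$. The RS series does far better, because its unlinked terms cancel [4]. For qubits with gapped on-site energies and bounded pair interactions on a graph of bounded degree, the energy series has a radius bounded below independently of $n$ [7, Theorem 2]; see also [5,6]. The $k$-th iterate of D-PT agrees with the RS series only through order $k$, and unlinked terms can survive beyond that order.

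Such terms are a familiar defect of Brillouin–Wigner theory and of truncated configuration interaction. Stability matrices for Bloch-type iterations were studied in [8], and the failure of a related iteration for a strongly displaced oscillator was observed numerically in [9]. We know of no earlier general necessary condition for the stability of D-PT that matches a sufficient one, and of no determination of its dependence on system size.

Here we prove *(i)* a two-sided bound on the stability radius for every Hermitian ground-state problem, *(ii)* a universal limit shape for the stability domain of gapped local spin systems with extensive perturbations, and *(iii)* divergence of the iterates beyond the scale $n^{-1/2}$, under one additional hypothesis. For these systems the scale $1/n$ can thus be improved to $n^{-1/2}$ and no further. The longer proofs are in the Supplementary Material (SI).

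## II. Results

### A. The map and its multipliers

Let $D$ be a real diagonal $N\times N$ matrix whose lowest eigenvalue is simple, with unit eigenvector $e$. Let $\Delta$ be Hermitian and $\lambda\in\mathbb C$. Adding multiples of the identity to $D$ or $\Delta$ does not change the iteration, so we take $De=0$ and $\langle e,\Delta e\rangle=0$.

Write $G$ for the restriction of $D$ to $e^\perp$ and $g>0$ for its lowest eigenvalue. We assume that $b=\Delta e$ is nonzero. The single-vector map of [1] acts on the chart $\langle e,z\rangle=1$ by $z\mapsto z'$, where

$$
Dz'=-\lambda\big(\Delta-\langle e,\Delta z\rangle\big)z. \tag{1}
$$

Its iterates from $z^{(0)}=e$ are denoted $z^{(k)}$, and the energy estimates are $E^{(k)}=\lambda\langle e,\Delta z^{(k)}\rangle$. The full-spectrum algorithm of [1] contains (1) as one row, so it inherits every obstruction found below.

Let $z(\lambda)$ be the analytic eigenvector with $z(0)=e$, and let $E(\lambda)$ be its eigenvalue. The *multipliers* are the eigenvalues of the Jacobian $J$ of (1) at $z(\lambda)$. Differentiating (1) shows that $\mu$ is a multiplier exactly when

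$$
(\mu D+\lambda\Delta-E)\,y\in\mathbb C z\quad\text{for some nonzero }y\in e^\perp. \tag{2}
$$

Let $\rho$ be the largest modulus of a multiplier. The fixed point is *stable* if $\rho<1$. The *stability radius* $r_{\rm D}$ is the largest $r$ such that $z(\lambda)$ is holomorphic and stable on $|\lambda|<r$.

### B. A two-sided bound on the stability radius

For an operator $O$ put $\hat O=G^{-1/2}QOQG^{-1/2}$, where $Q$ projects onto $e^\perp$. Define

$$
\alpha=\|\hat\Delta\|,\qquad \beta^2=\langle b,G^{-1}b\rangle/g .
$$

Thus $\alpha$ is a relative form bound, and $\beta^2$ is the magnitude of the second-order energy coefficient in units of the gap.

**Theorem 1.** *For every problem as in Sec. II A,*

$$
\frac1{\alpha+2\beta}\le r_{\rm D}\le\min\Big(\frac1\alpha,\frac{12}\beta\Big)\le\frac{25}{\alpha+2\beta}.
$$

*Moreover, $z^{(k)}\to z(\lambda)$ whenever $|\lambda|(\alpha+2\beta)<1$.*

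The lower bound is the classical contraction argument for Riccati equations [10], carried out in the energy norm. Put $\Gamma=gG^{-1}$ and $\xi=G^{-1/2}b/\|G^{-1/2}b\|$, so that $\|\Gamma\|=\|\xi\|=1$. In the coordinates $z=e+\Gamma^{1/2}w$, the map and its Jacobian are

$$
w'=-\lambda\beta\xi-\lambda\hat\Delta w+\lambda\beta\langle\xi,w\rangle\Gamma w,\qquad
J=-\lambda\hat\Delta+\lambda\beta\big(\langle\xi,w\rangle\Gamma+\Gamma w\xi^*\big). \tag{3}
$$

On the unit ball, $\|w'\|$ and $\|J\|$ are both at most $|\lambda|(\alpha+2\beta)$. When this is below 1, Banach's theorem gives convergence to a stable fixed point. The convergence is locally uniform in $\lambda$, so the limit is holomorphic.

The upper bound is proved in SI A. It shows that no criterion can certify a disk more than 25 times larger, even for one particular matrix pair.

### C. Non-interacting copies of the $2\times2$ example

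The basic example of [1] is $M_1=\begin{pmatrix}0&\lambda\\ \lambda&1\end{pmatrix}$. Its ground state is $(1,x)$, where

$$
x=\varepsilon/\lambda,\qquad \varepsilon=\tfrac12\big(1-\sqrt{1+4\lambda^2}\big).
$$

The RS radius is $1/2$, while D-PT is stable for real $|\lambda|<\sqrt3/2$.

Now take $n$ independent copies. Then $D=\sum_i|1\rangle\langle1|_i$ and $\Delta=A+A^*$, with $A=\sum_i|0\rangle\langle1|_i$. The eigenvector is the product state $z=\exp(xA^*)e$ and $E=n\varepsilon$, so the RS radius is still $1/2$.

To find the multipliers, conjugate (2) by $\exp(xA^*)$. On each site,

$$
\begin{pmatrix}1&0\\-x&1\end{pmatrix}
\begin{pmatrix}-\varepsilon&\lambda\\ \lambda&\mu-\varepsilon\end{pmatrix}
\begin{pmatrix}1&0\\x&1\end{pmatrix}
=\begin{pmatrix}0&\lambda\\(\mu-1)x&\mu-2\varepsilon\end{pmatrix}.
$$

Hence $\mu$ is a multiplier if and only if $\mu-2\varepsilon+\lambda\hat A+(\mu-1)x\hat A^*$ is singular.

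The operator $\hat A$ lowers the number of excitations by one. A diagonal similarity, as in Young's theory of over-relaxation [11], therefore gives $\operatorname{spec}(p\hat A+p'\hat A^*)=\sqrt{pp'}\operatorname{spec}\hat\Delta$ for either square root. The case $pp'=0$ follows by continuity. The multipliers are thus exactly the solutions of

$$
(\mu-2\varepsilon)^2=c^2\varepsilon(\mu-1),\qquad c\in\operatorname{spec}\hat\Delta. \tag{4}
$$

For real $\lambda$ we have $\varepsilon\le0$, and all these roots are real and below 1. The smallest exceeds $-1$ precisely when

$$
1-2|\varepsilon|>\alpha\sqrt{2|\varepsilon|}.
$$

For $n=1$ we have $\alpha=0$ and recover $\sqrt3/2$. For $n=2$ we have $\alpha=1$, and stability ends at

$$
|\lambda|=\sqrt{(13-5\sqrt5)/8}\approx0.477,
$$

which is inside the RS disk.

For general $n$, the Perron–Frobenius theorem lets us compute $\alpha$ on permutation-symmetric states. There $\hat\Delta/\sqrt n$ is the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{(1-m/n)/m}$, $1\le m<n$. It converges in norm to the Jacobi matrix with entries $m^{-1/2}$, whose norm is numerically $1.289$. The real threshold is therefore asymptotic to $1/(\sqrt2\alpha)\approx0.549/\sqrt n$.

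The loss is also unbounded in fixed dimension. For $K>1$, the $4\times4$ matrix $M_1\otimes I+K\,I\otimes M_1$ has distinct unperturbed levels and RS radius $1/2$. Theorem 1 gives $r_{\rm D}\le12/\sqrt{1+K}$.

### D. A universal stability domain for spin systems

Consider $n$ sites, each with basis $|0\rangle,\dots,|q-1\rangle$, and let $e=|0\cdots0\rangle$. A site is *excited* when it is not in state $0$. Let

$$
D=\sum_XD_X,\qquad\Delta=\sum_XV_X,
$$

where $X$ runs over a family of nonempty sets of sites. Both $D_X$ and $V_X$ act only on $X$. Each $D_X$ is real diagonal with $D_Xe=0$, and each $V_X$ is Hermitian with $\langle e,V_Xe\rangle=0$.

One constant $d$ bounds $q$, the sizes $|X|$, the number of sets containing any site, and the norms of all $D_X$ and $V_X$. We assume:

- **(H1) Gap.** The energy of each basis configuration is at least its number of excited sites.
- **(H2) Extensivity.** $\|\Delta e\|^2\ge n/d$.

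No symmetry or lattice geometry is required. An example is the transverse-field Ising model $D=\sum_i|1\rangle\langle1|_i$, $\Delta=\sum_{ij}\sigma^x_i\sigma^x_j$, with the second sum over the edges of a connected graph of bounded degree.

Let $\rho_\infty(t)$ be the larger modulus of the two roots of

$$
\mu^2=t^2(1-\mu). \tag{5}
$$

By the Schur–Cohn test,

$$
\mathcal U:=\{t:\rho_\infty(t)<1\}=\Big\{t\in\mathbb C:\ \big|t^2+|t|^4\big|+|t|^4<1\Big\}.
$$

This lens contains the disk $|t|<1/\sqrt2$ and lies in the unit disk. Its boundary meets the real axis at $\pm1/\sqrt2$ and the imaginary axis at $\pm i$.

**Theorem 2.** *Take any sequence of such systems satisfying (H1) and (H2) with the same $d$, and with $n\to\infty$. Then $\alpha$ is of exact order $\sqrt n$. Put $\lambda=t/\alpha$. Fix $R\ge2$, $0<\eta<1/2$, and a compact subset $\mathcal K$ of $|t|\le R$ that avoids the rays $\pm i[2,\infty)$. For all large $n$, the eigenvector $z$ is holomorphic on $|t|\le R$, and the following hold.*

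*(a) $\rho\le\rho_\infty(t)+\eta$ for $|t|\le R$.*

*(b) $\rho\ge\rho_\infty(t)-\eta$ on $\mathcal K$, outside a union of disks whose radii sum to at most $\eta$.*

*(c) The connected component $\mathcal D_n$ of $\{t:\rho<1\}$ containing $0$ satisfies*

$$
(1-\eta)\,\mathcal U\subset\mathcal D_n\subset(1+\eta)\,\mathcal U .
$$

*(d) The iteration started at $e$ converges to $z$ for $|t|\le1/4$. Started at the first-order coupled-cluster vector $\exp(-\lambda T)e$ defined in SI C, it converges to $z$ throughout $(1-\eta)\mathcal U$.*

In particular, stability along the real axis is first lost at

$$
|\lambda|=\frac{1+o(1)}{\sqrt2\,\alpha}.
$$

The cardioid domain of [1] extends farthest along the real axis. In the many-body limit, the real axis is the direction in which the domain is narrowest.

The comparison of rates is also reversed. Since $R$ is arbitrary, the asymptotic convergence factor of the RS series at fixed $t$ tends to zero. Outside the exceptional disks, the largest multiplier of D-PT stays near $\rho_\infty(t)\ge|t|$.

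### E. Divergence of the iterates

A special orbit can converge to an unstable fixed point, and Theorem 2 covers only bounded $t$. To treat the actual iterates at all larger couplings, we strengthen (H2):

- **(H3)** Among the eigenspaces of $D$ in which $\Delta e$ has a nonzero component, the lowest carries squared norm at least $n/d$.

The Ising model above satisfies (H3), because $\Delta e$ lies in a single eigenspace. So does any fixed translation-invariant finite-range model on large tori with $\Delta e\ne0$, because each component then has squared norm proportional to $n$.

**Theorem 3.** *Assume (H1) and (H3). There are $c,C>0$, depending only on $d$ and with $cC^2\ge2$, such that for every complex $\lambda$ with $|\lambda|\ge C/\sqrt n$ and every $k\ge1$,*

$$
|E^{(k)}|\ge\big(c|\lambda|^2n\big)^{2^{k-1}}.
$$

The whole Mandelbrot-like set of couplings with bounded orbits, of the kind plotted in [1], therefore lies in a disk of radius $C/\sqrt n$. At any fixed nonzero coupling, the iteration diverges on all sufficiently large systems in this class.

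## III. Discussion

For Hermitian ground states, the stability radius of D-PT is controlled by the relative form bound and by the ratio of the second-order energy to the gap. The second quantity grows when independent subsystems are added, although the RS radius need not change. This explains how the advantage seen in small examples can disappear in large systems.

Our results concern the plain map (1), and not the relaxed or accelerated variants of [2,3]. Theorem 1 concerns disks, and does not prevent the domain from extending farther in particular directions. For the orbit started at $e$, Theorems 2 and 3 fix the order $n^{-1/2}$ but not the constant. We have not proved that this orbit converges throughout the lens.

## Supplementary Material

### A. Upper bound on the stability radius

Rescale $\Delta$ so that $z$ is holomorphic and stable on the unit disk. We must show that $\alpha\le1$ and $\beta\le12$.

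By (3), $J(\lambda)=-\lambda\hat\Delta+O(\lambda^2)$. The function $\operatorname{tr}J^k$ is bounded by $N$ and vanishes to order at least $k$ at zero. Schwarz's lemma gives $|\operatorname{tr}(J/\lambda)^k|\le N$. The spectral radius of a matrix $Y$ is $\limsup_k|\operatorname{tr}Y^k|^{1/k}$, so

$$
\alpha\le1,\qquad\rho(\lambda)\le|\lambda|. \tag{6}
$$

Suppose that $\beta>12$, and let $0<\lambda\le0.08$. The number $\epsilon=-E/g=-\lambda\beta\langle\xi,w\rangle$ is real, and it is positive for small $\lambda$. The fixed-point equation reads

$$
Bw=-\lambda\beta\xi,\qquad B=I+\lambda\hat\Delta+\epsilon\Gamma .
$$

As long as $\epsilon\ge0$, we have $0.92\le B\le1.08+\epsilon$, and hence

$$
\epsilon=\lambda^2\beta^2\langle\xi,B^{-1}\xi\rangle\ge\frac{\lambda^2\beta^2}{1.08+\epsilon}.
$$

Thus $\epsilon$ stays positive, and it exceeds $1/2$ at $\lambda=0.08$. Fix $\lambda<0.08$ with $\epsilon=1/2$.

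Write $B^{-1}\xi/\langle\xi,B^{-1}\xi\rangle=\xi+v$ with $v\perp\xi$. The part of $B^{-1}\xi$ orthogonal to $\xi$ has norm at most half the spectral width of $B^{-1}$. Therefore $\|v\|\le(1.58-0.92)/(2\cdot0.92)<0.36$. By (3),

$$
-J=\lambda\hat\Delta+\tfrac12\Gamma(I+\xi\xi^*)+\tfrac12\Gamma v\xi^* .
$$

With $S=(I+\xi\xi^*)^{1/2}$ we obtain $-SJS^{-1}=H+Z$, where

$$
H=\lambda\hat\Delta+\tfrac12S\Gamma S,\qquad
Z=\lambda(S\hat\Delta S^{-1}-\hat\Delta)+\tfrac1{2\sqrt2}S\Gamma v\xi^* .
$$

The matrix $H$ is Hermitian, and $\|H\|\ge0.5-0.08=0.42$. Conjugation by $S$ changes only the two off-diagonal blocks relative to $\mathbb C\xi\oplus\xi^\perp$, multiplying them by $\sqrt2$ and $1/\sqrt2$. The Frobenius norm of $Z$ therefore satisfies

$$
\|Z\|_F\le0.51\cdot0.08+0.18<0.221 .
$$

We finish with an argument used by Kahan for nearly Hermitian matrices [12]. Choose an orthonormal basis in which $H+Z$ is upper triangular, with diagonal part $\Lambda$. Below the diagonal, $H$ equals $-Z$. On the diagonal, $H-\operatorname{Re}\Lambda$ equals $-\operatorname{Re}Z$. Since $H$ is Hermitian, $\|H-\operatorname{Re}\Lambda\|_F\le\sqrt2\|Z\|_F$. It follows that

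$$
\rho\ge\|H\|-\sqrt2\|Z\|_F>0.1>\lambda,
$$

contradicting (6). This proves Theorem 1. ∎

### B. Local operators and the number of clusters

From now on, constants may depend on $d$ and on the fixed data of Theorem 2, but never on $n$. Put $\delta=n^{-1/2}$. Two sites are *adjacent* if some $X$ contains both, and $\bar X$ is $X$ together with its adjacent sites.

Let $P_X$ project onto the configurations with no excitation in $\bar X$, and let $Q_X=I-P_X$. Each site belongs to $O(1)$ sets $\bar X$, so (H1) gives $\sum_XQ_X\le CD$.

Call $O=\sum_XO_X$ *local* if each $O_X$ acts on $\bar X$, has norm $O(1)$, and satisfies $\langle e,O_Xe\rangle=0$. Then $P_XO_XP_X=0$, so $O=O^-+O^++O^0$ with

$$
O^-=\sum_XP_XO_XQ_X,\qquad O^+=\sum_XQ_XO_XP_X,\qquad O^0=\sum_XQ_XO_XQ_X .
$$

There are $O(n)$ terms. The Cauchy–Schwarz inequality gives

$$
\|O^-\psi\|+\|(O^+)^*\psi\|\le C\sqrt n\,\|D^{1/2}\psi\|,\qquad
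|\langle\phi,O^0\psi\rangle|\le C\|D^{1/2}\phi\|\,\|D^{1/2}\psi\|. \tag{7}
$$

Since $G\ge1$, it follows that

$$
\|\widehat{O^0}\|\le C,\qquad \|\hat O\|+\|G^{-1/2}Oe\|+\|G^{-1/2}O^*e\|\le C\sqrt n. \tag{8}
$$

**The size of $\alpha$ and $\beta$.** We have $1\le g\le C$, and $b$ is supported on configurations of energy $O(1)$. By (H2) and (8), $\beta$ has exact order $\sqrt n$, and $\alpha\le C\sqrt n$.

For a lower bound on $\alpha$, take a configuration $v$ of energy $g$. By (H1) it has $O(1)$ excited sites. Write $b=\sum_\sigma b_\sigma\sigma$, and discard the configurations $\sigma$ having an excited site equal or adjacent to one of those of $v$. This removes squared norm $O(1)$.

For a remaining $\sigma$ of energy $\omega_\sigma\ge g$, the combined configuration $\sigma\cup v$ has energy $\omega_\sigma+g$, and $\langle\sigma\cup v,\Delta v\rangle=b_\sigma$. Summing over these $\sigma$ gives

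$$
\alpha^2\ge\|\hat\Delta v\|^2\ge\sum_\sigma\frac{|b_\sigma|^2}{g(\omega_\sigma+g)}\ge\frac{\beta^2}2-O(1).
$$

So $\alpha$ has exact order $\sqrt n$. Also $\alpha+2\beta\le(1+2\sqrt2+o(1))\alpha<4\alpha$ for large $n$. Theorem 1 now gives the first assertion of Theorem 2(d).

**A grading.** Let $\mathcal N$ count the connected components of the set of excited sites. On $e^\perp$ we have $1\le\mathcal N\le G$. The operator $Q_XV_XP_X$ excites a nonempty subset of $X$ that has no excited neighbors, so it raises $\mathcal N$ by exactly one. Consequently $L=\widehat{\Delta^-}/\alpha$ lowers $\mathcal N$ by exactly one.

Let $\Pi_m$ project onto $\mathcal N\ge m$. From (7) and (8),

$$
\hat\Delta/\alpha=L+L^*+O(\delta),\qquad\|\Pi_mL\|\le C/\sqrt m. \tag{9}
$$

On $e^\perp$ we have $L^k=(\Pi_1L)(\Pi_2L)\cdots(\Pi_kL)$, so $\|L^k\|\le C^k/\sqrt{k!}$. Summing the Neumann series gives

$$
\|(I+tL)^{-1}\|+\|(I-tL^*)^{-1}\|\le C\qquad(|t|\le R). \tag{10}
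$$

### C. The map in exponential coordinates

We use the commuting creation operators of the coupled-cluster and Kirkwood–Thomas methods [5–7]. For a configuration $\sigma\ne e$, let

$$
a_\sigma=\prod_{i:\,\sigma_i\ne0}|\sigma_i\rangle\langle0|_i .
$$

These operators commute, and satisfy $a_\sigma e=\sigma$ and $a_\sigma^*e=0$. Define

$$
T_X=\sum_{\sigma\ne e}\langle\sigma,G^{-1}V_Xe\rangle\,a_\sigma,\qquad T=\sum_XT_X,\qquad U=\exp(-\lambda T).
$$

Each $T_X$ acts on $X$ and has norm $O(1)$. Since $U^*e=e$, the operator $U$ preserves the chart $\langle e,z\rangle=1$.

By commutativity, conjugating an operator on $X$ by $U$ involves only those $T_Y$ with $Y\cap X\ne\emptyset$. Taylor's formula therefore gives, for $|\lambda|\le1$,

$$
U^{-1}DU=D-\lambda[D,T]+\lambda^2W_1,\qquad U^{-1}\Delta U=\Delta+\lambda W_2+\text{scalar},
$$

where $W_1$ and $W_2$ are local and holomorphic in $\lambda$. No scalar is needed in the first formula, because $e^*U^{-1}D_XU=0$.

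The operator $[D,T_X]$ acts on $\bar X$, and satisfies $[D,T_X]e=V_Xe$ and $e^*[D,T_X]=0$. Hence $[D,T]$ is local, with $[D,T]^+=\Delta^+$ and $[D,T]^-=0$. In particular,

$$
[D,T]e=b,\qquad\widehat{[D,T]}=\alpha L^*+O(1).
$$

Substitute $z=U(e+G^{-1/2}u)$ in (1), and likewise for $z'$. Apply $G^{-1/2}QU^{-1}$ and put $\lambda=t/\alpha$. The scalar drops out, and the terms $-\lambda G^{-1/2}b$ on the two sides cancel. By (8) and (9), what remains is

$$
\big(I-tL^*+O(\delta)\big)u'=O(\delta)-\big(t(L+L^*)+O(\delta)\big)u+\lambda\langle e,(\Delta+\lambda W_2)G^{-1/2}u\rangle\,G^{-1}u .
$$

The error terms are independent of $u$ and holomorphic in $t$. By (8), the last term is a quadratic map of norm $O(1)$. Using (10), we obtain

$$
u'=O(\delta)+\big(J_0+O(\delta)\big)u+\mathcal Q(u,u),\qquad J_0=-t(I-tL^*)^{-1}(L+L^*), \tag{11}
$$

where $\mathcal Q$ is bilinear of norm $O(1)$. Moreover,

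$$
\mu-J_0=(I-tL^*)^{-1}\mathcal P(\mu),\qquad\mathcal P(\mu)=\mu+tL+t(1-\mu)L^*. \tag{12}
$$

Since $\mathcal P(1)=I+tL$, the inverse of $I-J_0$ is bounded. The fixed-point equation can thus be written

$$
u=(I-J_0)^{-1}\big[O(\delta)+O(\delta)u+\mathcal Q(u,u)\big].
$$

For large $n$, the right side is a contraction on a ball of radius $C\delta$. Its fixed point $u_*(t)=O(\delta)$ is holomorphic on $|t|\le R$ and vanishes at $t=0$, so it represents $z(\lambda)$.

In these coordinates the Jacobian at the fixed point is a holomorphic matrix $\tilde J(t)$, similar to $J$, with

$$
\tilde J=J_0+O(\delta),\qquad\lim_{t\to0}\tilde J(t)/t=-\hat\Delta/\alpha. \tag{13}
$$

### D. Upper bound on the multipliers

The roots of (5) are $-ts$ and $t/s$, where $s-1/s=t$. Thus $\rho_\infty(t)=|t|\max(|s|,|s|^{-1})$. The second factor is nondecreasing along rays from the origin, because its level sets are the confocal ellipses with foci $\pm2i$. Hence

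$$
\rho_\infty(ct)\le c\,\rho_\infty(t)\qquad(0\le c\le1). \tag{14}
$$

It follows that $\rho_\infty(t)$ is the largest modulus in the set

$$
\Sigma_t=\{\mu:\ \mu^2=c^2t^2(1-\mu)\text{ for some }c\in[-1,1]\}.
$$

We claim that for each fixed $\eta>0$ and all large $n$,

$$
\|(\mu-\tilde J)^{-1}\|\le C\quad\text{whenever }|t|\le R\text{ and }\operatorname{dist}(\mu,\Sigma_t)\ge\eta. \tag{15}
$$

For large $|\mu|$ this holds because $\tilde J$ is bounded. For bounded $\mu$ it suffices, by (12) and (13), to bound $\mathcal P(\mu)^{-1}$. In a small fixed neighborhood of $\mu=1$, such a bound follows from (10).

The remaining pairs $(t,\mu)$ form a compact set. On it, $s=\sqrt{1-\mu}$ is bounded away from $0$ and $\infty$, for either choice of root. Also, the distance from $\mu$ to the segment $ts[-1,1]$ is at least some $\eta_1>0$.

Conjugate by $\Theta=s^{\min(\mathcal N,m)}$. The grading gives

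$$
\Theta^{-1}L\Theta=sL+(1-s)\Pi_mL,\qquad
\Theta^{-1}L^*\Theta=s^{-1}L^*+(1-s^{-1})L^*\Pi_m .
$$

By (9),

$$
\Theta^{-1}\mathcal P(\mu)\Theta=\mu+ts\,\hat\Delta/\alpha+O(m^{-1/2}+\delta).
$$

The leading operator is normal, and its inverse has norm at most $1/\eta_1$. Fix $m$ so large that the error is below $\eta_1/2$ for all large $n$. Since $m$ is fixed, $\Theta^{\pm1}$ are bounded independently of $n$. This proves (15), and with it Theorem 2(a).

Now let $t\in(1-\eta)\mathcal U$, so that $\rho_\infty(t)<1-\eta$ by (14). Put $\kappa=1-\eta/2$. Cauchy's formula on $|\mu|=\kappa$, together with (15) at tolerance $\eta/2$, gives $\|\tilde J^k\|\le C\kappa^k$.

The norm $\|v\|_*=\sup_{k\ge0}\kappa^{-k}\|\tilde J^kv\|$ is therefore uniformly equivalent to the Euclidean norm. By (11), the error $v=u-u_*$ obeys

$$
\|v'\|_*\le\kappa\|v\|_*+C\|v\|_*^2 .
$$

So $u_*$ attracts a ball whose radius is independent of $n$. For large $n$ this ball contains $u=0$, which represents $\exp(-\lambda T)e$. This completes Theorem 2(d).

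### E. Lower bound on the multipliers

A small perturbation of a large non-normal matrix can reduce its spectral radius substantially, so (13) alone gives no lower bound. We use analyticity in $t$, through Cartan's minimum modulus estimate in the following form.

> Let $\Omega'$ be a bounded domain containing $0$ and a compact set $\mathcal K$, and let $\eta>0$. There is a constant $p$ with this property. If $h$ is holomorphic on $\Omega'$, $h(0)\ne0$ and $|h|\le K|h(0)|$, then $|h|\ge K^{-p}|h(0)|$ on $\mathcal K$, outside disks whose radii sum to at most $\eta$.

For concentric disks this is proved in [13, Lecture 11]. The stated form follows by applying that result along finitely many overlapping disks.

Let $\Omega$ be the plane with the rays $\pm i[2,\infty)$ removed. With the principal root $s=\sqrt{1-\mu}$, the function

$$
\varphi(\mu)=-\mu/\sqrt{1-\mu}=s-1/s
$$

maps $\mathbb C\setminus[1,\infty)$ conformally onto $\Omega$. For $t\in\Omega$ we have $\Sigma_t=\varphi^{-1}([-t,t])$, and the roots of (5) are $\varphi^{-1}(\pm t)$.

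Choose a bounded domain $\Omega'\supset\mathcal K\cup\{0\}$ with closure in $\Omega$, enlarging $R$ if necessary. By (15), the spectrum of $\tilde J(t)$ lies within $o(1)$ of $\Sigma_t$, uniformly in $t$. For large $n$, the matrix

$$
Y(t)=\varphi(\tilde J(t))/t
$$

is therefore holomorphic near $\overline{\Omega'}$. By (13), $Y(0)=\hat\Delta/\alpha$. For $t$ bounded away from zero, the spectrum of $Y(t)$ lies within $o(1)$ of $[-1,1]$.

Conjugation by $(-1)^{\mathcal N}$ shows that $L+L^*$ has symmetric spectrum. By (9), both matrices $I\pm Y(0)$ have norm $2-o(1)$. They are also positive semidefinite.

Take $k=n^2$, so that $N^{1/k}\to1$, and define $h_\pm(t)=\operatorname{tr}(I\pm Y(t))^k$. Then

$$
h_\pm(0)\ge(2-o(1))^k,\qquad\sup_{\Omega'}|h_\pm|=\max_{\partial\Omega'}|h_\pm|\le(2+o(1))^k .
$$

Apply Cartan's estimate to each function with tolerance $\eta/2$. On $\mathcal K$, outside disks of total radius at most $\eta$, we get $|h_\pm(t)|\ge(2-o(1))^k$ for both signs. At such points both $I\pm Y(t)$ have spectral radius at least $2-o(1)$.

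Where $\rho_\infty(t)\le\eta$, assertion (b) is trivial. Elsewhere $t$ is bounded away from zero, so $Y(t)$ must have eigenvalues within $o(1)$ of both $1$ and $-1$. Hence $\tilde J(t)$ has eigenvalues within $o(1)$ of both roots of (5). This proves (b).

The first inclusion in (c) follows from (a) and (14). For the second, consider the compact shell

$$
\overline{(1+\eta)\mathcal U}\setminus(1+\eta/2)\,\mathcal U\subset\Omega .
$$

By (14), $\rho_\infty\ge1+\eta/2$ on this shell. Any path from $0$ that leaves $(1+\eta)\mathcal U$ contains an arc in the shell of diameter at least some $\eta_2>0$ depending only on $\eta$.

Apply (b) to the shell with tolerance smaller than $\min(\eta,\eta_2)/2$. The exceptional disks cannot cover such an arc, so the path contains a point with $\rho>1$. This completes Theorem 2. ∎

### F. Escape of the orbit

In (3), write $w^{(k)}=-\lambda\beta p_k$ and $\epsilon_k=E^{(k)}/g$. Then $p_1=\xi$ and

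$$
p_{k+1}=\epsilon_k\Gamma p_k+r_k,\qquad r_k=\xi-\lambda\hat\Delta p_k,\qquad\epsilon_k=-\lambda^2\beta^2\langle\xi,p_k\rangle .
$$

Put $s=|\lambda|\beta$. By SI B, $\beta$ has exact order $\sqrt n$, and $|\lambda|\alpha\le C_0s$ for a constant $C_0$.

Let $\gamma\le1$ be the largest eigenvalue of $\Gamma$ at which $\xi$ has a nonzero component, and let $\nu$ be the squared norm of that component. By (H3) and the bounded energy of the configurations in $b$, both $\gamma$ and $\nu$ are bounded below in terms of $d$. For every $m\ge0$,

$$
\|\Gamma^m\xi\|\le\gamma^m,\qquad\langle\xi,\Gamma^m\xi\rangle\ge\nu\gamma^m. \tag{16}
$$

Set $K=\gamma\nu s^2/2$. If $|\lambda|\sqrt n$ exceeds a sufficiently large constant, then

$$
\gamma K\ge2,\qquad\frac{2(1+2C_0s)}{\gamma K}\le\frac\nu2 .
$$

Write $\pi_k=\epsilon_1\cdots\epsilon_k$ and $\pi_0=1$. We prove by induction that

$$
\|p_j\|\le2|\pi_{j-1}|,\qquad\gamma|\epsilon_j|\ge K\gamma^{j-1}|\pi_{j-1}|. \tag{17}
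$$

This holds for $j=1$, since $\|p_1\|=1$ and $|\epsilon_1|=s^2$. Assume it for all $j\le k$. The second inequality says that $\gamma|\epsilon_j|\ge K\prod_{i<j}\gamma|\epsilon_i|$, and hence

$$
|\epsilon_j|\ge\gamma|\epsilon_j|\ge K^{2^{j-1}}\ge K^j\qquad(j\le k). \tag{18}
$$

In particular $|\pi_{j-1}|\ge1$, so $\|r_j\|/|\pi_j|\le(1+2C_0s)/|\epsilon_j|$. Therefore

$$
\sum_{j=1}^k\gamma^{-j}\frac{\|r_j\|}{|\pi_j|}\le(1+2C_0s)\sum_{j\ge1}(\gamma K)^{-j}\le\frac\nu2 .
$$

Solving the recursion gives

$$
\frac{p_{k+1}}{\pi_k}=\Gamma^k\xi+\sum_{j=1}^k\Gamma^{k-j}\frac{r_j}{\pi_j}.
$$

This vector has norm at most $1+\nu/2\le2$. By (16), its inner product with $\xi$ has modulus at least $\nu\gamma^k/2$. These two bounds give (17) for $j=k+1$.

Thus (18) holds for all $j$. Since $g\ge1$ and $K\ge c|\lambda|^2n$, Theorem 3 follows, after increasing $C$ if necessary. ∎
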